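# Fairness Certificates That Are Locally Optimal at Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness certificate is a high-confidence upper bound on the unfairness of all classifiers that use a given representation. FARE (Jovanović et al., 2023) provides one for encoders with $k$ outputs. At effective sample size $N$, its slack can be of order $\sqrt{k\log k/N}$, while estimation theory identifies the best worst-case order as $\delta=\sqrt{k/(N\log k)}$. In this work, we go beyond the worst case. We construct a single certificate that is valid for all finite samples and is locally asymptotically minimax at every distribution, as $k\to\infty$ and $\delta\to0$. Its slack is at most $(S+o(1))\delta$, where $S$ is the value of a one-sided approximation problem determined by the distribution. Every valid certificate has slack at least $(S-o(1))\delta$ on a vanishing perturbation of that distribution, up to relabeling of the outputs. As consequences, we obtain slack $o(\delta)$ on a broad class of distributions, and an exact threshold curve for tolerant closeness testing at scale $\delta$.

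## 1 Introduction

In fair representation learning (FRL), one party encodes data and other parties train classifiers on the result. The first party does not control these classifiers, so it needs a guarantee that covers all of them.

**Certificates for restricted encoders.** Jovanović et al. (2023) obtain such a guarantee for encoders with finitely many outputs, called cells. Their main result combines confidence intervals for the cells into a finite-sample, distribution-free bound on the demographic parity (DP) distance of every downstream classifier.

**The need for tightness.** The *slack* of a certificate is the amount by which it exceeds the true unfairness. Slack forces the data producer to collect more data or to use a coarser encoder. Estimators of total variation distance give its best worst-case order. A producer, however, faces one distribution, which may be much easier than the worst case. It is not clear what slack is achievable there, or whether one procedure can achieve it everywhere.

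**This work.** We answer both questions to first order. We associate with each distribution a *profile*, which records the sizes of the cells and the gaps between the two groups. The optimal slack is the least average error, under this profile, of a band-limited function lying above $|x|$. One certificate attains it for all profiles.

**Main contributions.**

- A finite-sample certificate that adapts to the unknown profile, for arbitrary imbalance between the groups (Section 5).
- A matching lower bound near every distribution, for all valid certificates (Section 6).
- Evaluations of the optimal slack, including a closed form for Cauchy profiles and a sharp threshold for tolerant testing (Section 7).

## 2 Related Work

**Provable FRL.** FARE is our starting point. Gitiaux and Rangwala (2021) study certificates for noisy encoders, and Luo et al. (2023) train representations to meet a prescribed threshold with high confidence. Hore and Barber (2026) give distribution-free bounds for a smoothed total variation distance. These works do not identify the optimal certificate for a finite encoder.

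**Distance estimation and tolerant testing.** The closest results are those of Valiant and Valiant (2011) and Jiao et al. (2018). With $n$ samples per group, the minimax error for total variation has order $\sqrt{k/(n\log n)}$ when $n\gtrsim k/\log k$ and $\log n\lesssim\log k$. Canonne et al. (2022) determine tolerant testing rates up to a logarithm, and Kania et al. (2025) treat Gaussian and smooth models. Hao and Orlitsky (2020) compete with the plug-in estimator on each distribution. We compete with all valid certificates and determine the leading constant. Our criterion combines the local minimax idea of Hájek (1972) with invariance under relabeling, as in Valiant and Valiant (2016).

**Approximation methods.** Polynomial estimators and dual pairs of priors are established tools (Lepski et al., 1999; Wu and Yang, 2016; Polyanskiy and Wu, 2019). Cai and Low (2011) use them to express a worst-case risk for bounded Gaussian means through Bernstein's constant. Vinayak et al. (2019) use a generating function to bound the degree-$n$ Bernstein coefficients of a degree-$d$ Chebyshev polynomial by $(n+1)e^{d^2/n}$. Our Lemma 5.2 refines this approach: for $d=o(n)$, it halves the exponent and removes the factor $n+1$. Our extremal problem is of Beurling–Selberg type (Vaaler, 1985). The Cauchy example follows the interpolation method of Holt and Vaaler (1996) and Carneiro and Littmann (2014).

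## 3 Background

**Certificates.** Fix an encoder with $k\ge2$ cells, trained independently of the certification data. Let $P=(p_i)$ and $Q=(q_i)$ be the cell distributions of the two sensitive groups. The largest DP distance of a downstream classifier is

$$\Delta=\Delta(P,Q)=\tfrac12\sum_i|p_i-q_i|.$$

We observe $n_0$ independent samples from $P$ and $n_1$ from $Q$, with cell counts $X_i$ and $Y_i$. A possibly randomized statistic $T$ is a *valid certificate* at level $\epsilon\in(0,1/2]$ if $\Pr(T\ge\Delta)\ge1-\epsilon$ for all $P,Q$. If the group sizes are random, as in FARE, we condition on them. Put

$$N=\frac{n_0n_1}{n_0+n_1},\qquad L=\log k,\qquad m=\sqrt{NL},\qquad \delta=\frac{\sqrt k}{m}.$$

Limits are taken along any sequence of parameters with

$$k\to\infty,\qquad\delta\to0,\qquad\log(1/\epsilon)=k^{o(1)}.\tag{1}$$

There is no upper limit on $N$ and no condition on $n_0/n_1$.

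**Fourier notation.** We write $\hat\mu(\omega)=\int e^{i\omega x}d\mu(x)$. The *spectrum* of a function is the support of its distributional Fourier transform. A continuous function of polynomial growth has spectrum in $[-1,1]$ exactly when it extends to an entire function of exponential type at most $1$.

Let $\sigma$ be a finite signed measure with $\hat\sigma=0$ on $[-\Omega,\Omega]$, and let $f$ be continuous with spectrum in that interval. Then

$$\int f\,d\sigma=0\tag{2}$$

if $f$ is bounded, or if $f$ grows at most linearly and $|\sigma|$ has a first moment. Indeed, $f_a=f((1-a)\,\cdot)$ equals $v*f_a$ for an even Schwartz function $v$ with $v*\sigma=0$. Apply Fubini's theorem and let $a\downarrow0$.

We fix an even Schwartz function $U$ with spectrum in $[-1/2,1/2]$, such that $0\le U\le1$, $U(0)=1$, and $U>0$ on $[-1,1]$. We write $\mathsf W$ for the Wasserstein-1 distance.

**Classical results.** We use the following.

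- **(T1)** If changing the $j$-th of several independent variables changes $Z$ by at most $c_j$, then each tail of $Z-\mathbb EZ$ at $t$ is at most $\exp(-2t^2/\sum c_j^2)$ (McDiarmid, 1989).
- **(T2)** If a polynomial $f$ of degree at most $d$ is bounded by $1$ on $[0,1]$, and $1-2z=(\zeta+\zeta^{-1})/2$, then $|f(z)|\le\max(|\zeta|,|\zeta|^{-1})^d$. This is Bernstein's growth inequality.
- **(T3)** For $r=j/n\in(0,1)$, $\binom njr^j(1-r)^{n-j}\ge(8nr(1-r))^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1).
- **(T4)** The uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most $1$ is Bernstein's constant $\beta=0.28016\ldots$ (Bernstein, 1938; Varga and Carpenter, 1985).

## 4 FRL with Locally Optimal Certificates

We now define the benchmark and state the main result.

**Profiles.** The size and gap of a cell with probabilities $(p,q)$ are

$$w=\tfrac12\sqrt k(\sqrt p+\sqrt q),\qquad \xi=2m(\sqrt p-\sqrt q).$$

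They satisfy

$$p-q=\frac\delta k\,w\xi,\qquad \sqrt{kp}=w+\frac{\delta\xi}4,\qquad \sqrt{kq}=w-\frac{\delta\xi}4,\qquad w^2\le\frac{k(p+q)}2.\tag{3}$$

The *profile* $\Pi_{P,Q}$ is the measure on $\mathcal H=(0,\infty)\times\mathbb R$ that puts mass $1/k$ at $(w_i,\xi_i)$ for each cell with $w_i>0$. The integrals of $1$, $w$ and $w^2$ under it are at most $1$.

A sequence $(P,Q)$ has *limit profile* $\Pi$ if $\Pi_{P,Q}\to\Pi$ vaguely, that is, against continuous functions of compact support. Every sequence has a subsequence with a limit profile, so this does not restrict the data.

**The slack functional.** Let $\mathcal E$ consist of the bounded continuous functions $e\ge0$ for which $|\xi|+e(\xi)$ has spectrum in $[-1,1]$. Write $\Pi(dw,d\xi)=\bar\Pi(dw)\Pi_w(d\xi)$, with each $\Pi_w$ a probability measure. Define

$$B(\nu)=\inf_{e\in\mathcal E}\int e\,d\nu,\qquad S(\Pi)=\frac12\int w\,B(\Pi_w)\,\bar\Pi(dw).$$

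As an infimum of linear functionals, $B$ is concave.

**Neighbors.** A sequence $(P',Q')$ is a *neighbor* of $(P,Q)$ if, after a relabeling of its cells,

$$\|P'-P\|_1=o(1),\qquad \|(P'-Q')-(P-Q)\|_1=o(\delta).\tag{4}$$

Neighbors have the same unfairness up to $o(\delta)$. They also have the same limit profile, since (4) gives $k^{-1}\sum(w_i-w_i')^2\to0$ and $k^{-1}\sum|w_i\xi_i-w_i'\xi_i'|\to0$. As usual in local minimax theory, passing to a neighbor excludes procedures tuned to one exact distribution.

**Theorem 4.1.** There is a deterministic certificate $\widehat T$, valid for all $k,n_0,n_1,\epsilon$, with the following properties. Assume (1), and let $(P,Q)$ have limit profile $\Pi$.

**(a)** For every fixed $\gamma>0$,

$$\Pr\big(\widehat T\le\Delta+(S(\Pi)+\gamma)\delta\big)\to1.$$

In particular, the same bound holds on every neighbor of $(P,Q)$.

**(b)** For every sequence of valid certificates $T$, there is a neighbor $(P',Q')$ on which

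$$\Pr\big(T\ge\Delta(P',Q')+(S(\Pi)-o(1))\delta\big)\ge1-\epsilon-o(1).$$

## 5 Deriving the Certificate for Restricted Encoders

Each of our candidate certificates sums the entries of a fixed table over the cells. We prove four lemmas and then combine them.

For a table $b(j,j')$ with $0\le j\le n_0$ and $0\le j'\le n_1$, let

$$R_b(p,q)=\mathbb E\,b\big(\mathrm{Bin}(n_0,p),\mathrm{Bin}(n_1,q)\big),$$

with independent binomials. Every polynomial of degrees at most $(n_0,n_1)$ equals $R_b$ for a unique table, its table of Bernstein coefficients. Let $K_b$ be the largest of the numbers

$$n_0|b(j+1,j')-b(j,j')|,\qquad n_1|b(j,j'+1)-b(j,j')|.$$

Let $c_b\ge0$ be the least constant such that, on $[0,1]^2$,

$$|p-q|\le R_b(p,q)+c_b\Big(\frac1k+\frac{p+q}2\Big).\tag{5}$$

**Lemma 5.1 (Certifying with a table).** With $Z_b=\frac12\sum_ib(X_i,Y_i)$, the statistic

$$T_b(\epsilon)=Z_b+c_b+K_b\sqrt{\frac{\log(1/\epsilon)}{2N}}$$

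is valid at level $\epsilon$. Each tail of $Z_b-\mathbb EZ_b$ at $t$ is at most $\exp(-2Nt^2/K_b^2)$.

*Proof.* Summing (5) gives $\Delta\le\mathbb EZ_b+c_b$. Changing one sample in group $s$ changes two counts by one, so it changes $Z_b$ by at most $K_b/n_s$. Apply (T1). ∎

**Lemma 5.2 (Bounding the coefficients).** Let $f$ be a polynomial of degree at most $d<n$, with $|f|\le1$ on $[0,1]$. Its Bernstein coefficients in degree $n$ satisfy

$$|b_j|\le\sqrt{\frac n{n-d}}\left(\sqrt\pi+\sqrt{\frac{2d^2}{n-d}}\right)\exp\frac{d^2}{2(n-d)}.$$

*Proof.* We have $b_0=f(0)$ and $b_n=f(1)$. For $0<j<n$, put $r=j/n$ and

$$H(x,y)=\sum_l b_l\binom nlx^ly^{n-l}=(x+y)^nf\Big(\frac x{x+y}\Big).$$

For $|\phi|\le\pi$, let $z_\pm=\sqrt{1-r}\pm i\sqrt r\,e^{i\phi/2}$ and $t=2\sqrt{r(1-r)}\,|\sin(\phi/2)|$. The two values $|z_\pm|^2$ are $1+t$ and $1-t$, and $z_+z_-=re^{i\phi}+1-r$. By (T2) with $\zeta=z_+/z_-$,

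$$|H(re^{i\phi},1-r)|\le(1-t^2)^{(n-d)/2}(1+t)^d\le e^{d^2/(2(n-d))}\,e^{-(n-d)(t-t_0)^2/2},$$

where $t_0=d/(n-d)$. With $c=2\sqrt{r(1-r)}/\pi$, we have $|t-t_0|\ge(c|\phi|-t_0)_+$. The average over $\phi$ of the last exponential is therefore at most

$$\frac{t_0+\sqrt{\pi/(2(n-d))}}{2\sqrt{r(1-r)}}.$$

The $j$-th Fourier coefficient of $H(re^{i\phi},1-r)$ is $b_j\binom njr^j(1-r)^{n-j}$. The claim follows from (T3). ∎

**Constructing polynomials.** Let $\mathcal C$ be the space of functions $E$ with $E/(1+w^2)\in C_0(\mathcal H)$, normed by $\|E\|_*=\sup|E|/(1+w^2)$. We set $E=0$ at $w=0$. Since $\int(1+w^2)\,d\Pi_{P,Q}\le2$, convergence of profiles extends to all test functions in $\mathcal C$.

For each integer $r\ge3$, fix a real even Schwartz function $v=v_r$ with $\hat v(\omega)=1$ for $|\omega|\le1-2/r$ and $\hat v(\omega)=0$ for $|\omega|\ge1-1/r$. Define

$$\widetilde E(w,\xi)=\iint\big[w|\xi+s-t|+E(w,\xi+s-t)\big]v(s)v(t)\,ds\,dt-w|\xi|.$$

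Because $v$ is even with integral $1$, the function $v*v*|\cdot|-|\cdot|$ vanishes at infinity. Thus $E\mapsto\widetilde E$ maps $\mathcal C$ to itself, with Lipschitz constant at most $\|v\|_1^2$.

Now let $E$ be Lipschitz with compact support in $\mathcal H$. Write $p=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, put $p_s=\sin^2((\theta+s/m)/2)$, and define $q_t$ likewise. Set

$$F(p,q)=|p-q|+\frac\delta kE(w,\xi),\qquad R(p,q)=\iint F(p_s,q_t)v(s)v(t)\,ds\,dt.\tag{6}$$

As a function of the two angles, $R$ is periodic and even in each, with frequencies at most $(1-1/r)m$. It is therefore a polynomial of at most that degree in each of $p$ and $q$.

**Lemma 5.3 (Bounding the slope and the bias).** Fix $r$ and $E$, and assume (1). The first partial derivatives of $R$ are $O(1)$ on $[0,1]^2$. Moreover, uniformly on this square,

$$\frac k\delta\big(R(p,q)-|p-q|\big)=\widetilde E(w,\xi)+o(1+w^2).\tag{7}$$

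*Proof.* Constants may depend on $r$ and $E$. By (3), $kp$ and $kq$ are eventually bounded away from zero on the support of $E$. There the partial derivatives of $\xi$ are $O(k/\delta)$, and those of $w$ are $O(k)$. Hence $F$ is $O(1)$-Lipschitz.

Consider smoothing a $1$-Lipschitz function $f$ of one variable. Put $h(\theta)=f'(\sin^2(\theta/2))$. Then

$$2\frac d{d\theta}\int f(p_s)v(s)\,ds=\sin\theta\int h(\theta+s/m)\cos(s/m)v(s)\,ds+J(\theta)\cos\theta,$$

where $J(\theta)=\int h(\theta+s/m)\sin(s/m)v(s)\,ds$. The function $J$ is odd and $2\pi$-periodic, so it vanishes at $0$ and $\pi$. Differentiating its kernel gives $|J'|\le\int(|v|+|sv'|)\,ds$. Therefore $|J|\le C|\sin\theta|$.

Since $dp/d\theta=\frac12\sin\theta$, the smoothed function is $C$-Lipschitz in $p$. Smoothing in the other variable costs a factor $\|v\|_1$. This proves the first claim.

For (7), it suffices to consider sequences of points with $w\to w_0\in[0,\infty]$ and $\xi\to\xi_0\in[-\infty,\infty]$. The left side of (7) is the integral against $v(s)v(t)$ of

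$$I(s,t)=\frac k\delta\big(F(p_s,q_t)-|p-q|\big).$$

The bound $|p_s-p|\le\sqrt p\,|s|/m+s^2/(4m^2)$ and the Lipschitz property of $F$ give

$$|I(s,t)|\le C(w+\delta)(1+s^2+t^2).$$

Also $|\widetilde E|\le Cw$. This settles $w_0\in\{0,\infty\}$ and justifies dominated convergence in the other cases. In those cases, for fixed $s$, we have $(k/\delta)(p_s-p)=s\sqrt{kp}+o(1)$, and similarly for $q_t$.

If $\xi_0$ is finite, the size and gap of $(p_s,q_t)$ tend to $w_0$ and $\xi_0+s-t$. The integral thus tends to $\widetilde E(w_0,\xi_0)$.

If $\xi_0=\pm\infty$, the term involving $E$ eventually vanishes, and $I(s,t)=\pm(s\sqrt{kp}-t\sqrt{kq})+o(1)$. Its integral tends to zero because $v$ is even. So does $\widetilde E(w,\xi)$. ∎

Let $\mathcal E_0$ consist of those $e\in\mathcal E\cap C_0(\mathbb R)$ for which the spectrum of $|\cdot|+e$ is a compact subset of $(-1,1)$. One member is

$$e_0=\frac{U*|\cdot|}{\int U}-|\cdot|.$$

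It is nonnegative by Jensen's inequality, and it decreases faster than every power.

**Lemma 5.4 (Localizing majorants).** For every finite measure $\nu$, the infimum defining $B(\nu)$ can be taken over $\mathcal E_0$.

*Proof.* For $e\in\mathcal E$ and $0<a<1/2$, set

$$e^{(a)}(\xi)=U(a\xi)\frac{e((1-a)\xi)}{1-a}+(1-U(a\xi))e_0(\xi).$$

The spectrum of $|\cdot|+e^{(a)}$ lies in $[-1+a/2,1-a/2]$, so $e^{(a)}\in\mathcal E_0$. As $a\to0$, these functions converge boundedly and pointwise to $e$. ∎

**Applying the lemmas.** Enumerate all pairs $(r,E)$ in which $E$ is continuous, compactly supported in $\mathcal H$, and piecewise bilinear on a finite rational grid with rational values. These functions $E$ are dense in $\mathcal C$. For $\ell\ge1$, let $b_\ell$ be the table of the polynomial (6) for the $\ell$-th pair. Skip it if its degree exceeds $\min(n_0,n_1)$. Let $b_0(j,j')=|j/n_0-j'/n_1|$, and define

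$$\widehat T=\min\Big\{1,\ \min_{0\le\ell\le k}T_{b_\ell}(2^{-\ell-1}\epsilon)\Big\}.\tag{8}$$

Lemma 5.1 and a union bound show that $\widehat T$ is valid for all sample sizes.

*Proof of Theorem 4.1(a).* Fix $\gamma>0$. The set $\mathcal E_0$ is separable in the uniform norm. By Lemma 5.4, $B(\Pi_w)$ is therefore a countable infimum, and in particular measurable. By dominated convergence, there are $e_1,\dots,e_J\in\mathcal E_0$ with

$$\int w\min_{j\le J}\Big(\int e_j\,d\Pi_w\Big)\bar\Pi(dw)<2S(\Pi)+\gamma.$$

Approximate the indicators of the minimizing index, in $L^1(w\,d\bar\Pi)$, by a continuous partition of unity $\chi_1,\dots,\chi_J$. This gives

$$E^*=w\sum_j\chi_j(w)e_j(\xi)\in\mathcal C,\qquad E^*\ge0,\qquad\int E^*d\Pi\le2S(\Pi)+\gamma.$$

For large $r$, convolution with $v_r$ fixes every $|\cdot|+e_j$, so $\widetilde{E^*}=E^*$. Some fixed pair $(r,E)$ in our list therefore satisfies $\|\widetilde E-E^*\|_*\le\gamma$. Let $b$ be its table. Equations (3) and (7) give

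$$c_b\le(\gamma+o(1))\delta,\qquad \mathbb EZ_b-\Delta\le\big(S(\Pi)+\tfrac32\gamma+o(1)\big)\delta.$$

The numbers $n_0(b(j+1,j')-b(j,j'))$ are the Bernstein coefficients of $\partial_pR$ in degrees $(n_0-1,n_1)$. The analogous statement holds for $\partial_qR$. Apply Lemma 5.2 in each variable, with $d=\lfloor(1-1/r)m\rfloor$. By (1), $d=o(N)$, and $d^2/n_s\le L$ for both groups. With the derivative bound of Lemma 5.3, this yields

$$K_b\le CL\exp\Big((1+o(1))\frac{d^2}{2N}\Big)\le k^{(1-1/r)^2/2+o(1)}.$$

Thus $K_b/\sqrt N$ is smaller than $\delta$ by a fixed power of $k$. The confidence term in $T_b$ is $o(\delta)$, and $Z_b-\mathbb EZ_b$ is $o(\delta)$ in probability. Hence $\widehat T\le\Delta+(S(\Pi)+3\gamma)\delta$ with probability tending to one. Since $\gamma$ was arbitrary, (a) follows. ∎

## 6 A Matching Lower Bound

We redraw the gaps of the given distribution from one of two priors. The first produces a nearby distribution, and the second raises the unfairness by almost $S(\Pi)\delta$. The sample cannot tell them apart.

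**Lemma 6.1 (Constructing priors).** Let $\nu$ be a probability measure, $0<a<1/4$, $M\ge a^{-2}$, and $\theta=\nu([-M,M])$. If $\theta=0$, then $B(\nu)\le Ca$. Otherwise, let $\nu^M$ be $\nu$ conditioned on $[-M,M]$. There are probability measures $\mu_0,\mu_1$, with all moments finite, such that $\hat\mu_0=\hat\mu_1$ on $[-1-a,1+a]$ and

$$\theta\,\mathsf W(\mu_0,\nu^M)\le Ca+C\int\min(a|\xi|,1)\,d\nu,\qquad \Big|\theta\int|\xi|\,d(\mu_1-\mu_0)-B(\nu)\Big|\le Ca.$$

The constant $C$ is absolute.

*Proof.* Let $\mathcal V$ be the space of real $f\in C_0(\mathbb R)$ whose spectrum is a compact subset of $(-1,1)$. For $u\in C_0(\mathbb R)$, define

$$\Phi(u)=\inf\Big\{\int f\,d\nu:\ f\in\mathcal V,\ f\ge u\Big\}.$$

The function $C\sum_{j\in\mathbb Z}(\max_{[j-1,j+1]}|u|)\,U(\cdot-j)$ is feasible, so $\Phi$ is a finite sublinear functional. By Hahn–Banach, some linear functional below $\Phi$ agrees with it at $-e_0$. This functional is positive, since $u\le0$ implies $\Phi(u)\le0$. It is therefore given by a finite measure $\nu'$.

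Testing on $\pm f$ shows that $\sigma=\nu'-\nu$ annihilates $\mathcal V$. Since $\mathcal E_0=\{e_0+f:f\in\mathcal V,\ f\ge-e_0\}$, Lemma 5.4 gives

$$\hat\sigma=0\text{ on }[-1,1],\qquad B(\nu)=\int e_0\,d\nu+\Phi(-e_0)=-\int e_0\,d\sigma.\tag{9}$$

In particular, $\nu'$ is a probability measure.

Put $U_a=U(a\,\cdot)$. The measure $U_a\sigma$ has all moments, and its transform vanishes on $[-1+a/2,1-a/2]$. Applying (2) to $|\cdot|+e_0$ gives

$$I:=\int|\xi|U_a\,d\sigma=-\int e_0U_a\,d\sigma=B(\nu)+O(a).$$

Let $\tau$ be $U_a\nu$ restricted to $|\xi|>M$. Since $U(x)\le C|x|^{-3}$, we have $\int(|\xi|+M)\,d\tau\le Ca$. Put $\theta'=\theta+\tau(\mathbb R)$. Because $\int U_a\,d\nu'=\int U_a\,d\nu\le\theta'$, we also have $|I|\le C\theta'$. This proves the claim for $\theta=0$.

For $\theta>0$, let $D$ denote pushforward by $\xi\mapsto(1-2a)\xi$, and set

$$\mu_0=\frac{D(U_a\nu)+(1-U_a)\theta\nu^M}{\theta'},\qquad \mu_1=\frac{D(U_a\nu')+(1-U_a)\theta\nu^M}{\theta'}.$$

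These are probability measures. Their transforms agree up to frequency $(1-a/2)/(1-2a)\ge1+a$. Undoing $D$ and then transporting $\tau$ onto a multiple of $\nu^M$ shows that

$$\theta'\,\mathsf W(\mu_0,\nu^M)\le2a\int|\xi|U_a\,d\nu+Ca.$$

This gives the first bound, as $|x|U(x)\le C\min(|x|,1)$. For the second,

$$\theta\int|\xi|\,d(\mu_1-\mu_0)=\frac\theta{\theta'}(1-2a)I=I+O(a).\qquad∎$$

**Lemma 6.2 (Hiding a cell).** Fix $w,a>0$ and priors $\mu_0,\mu_1$ with all moments finite, whose transforms agree on $[-\Omega,\Omega]$, where $\Omega=1+a$. Assume (1). For $h\in\{0,1\}$, there is a random triple $(\tilde p,\tilde q,\tilde\xi)$ with $\tilde p,\tilde q\ge0$ and $\tilde\xi\sim\mu_h$ such that

$$\mathbb E\big(|k\tilde p-w^2|+|k\tilde q-w^2|\big)\to0,\qquad \mathbb E\Big|\frac k\delta(\tilde p-\tilde q)-w\tilde\xi\Big|\to0.\tag{10}$$

Let $\mathsf M_h$ be the law of two conditionally independent Poisson counts with means $\Omega n_0\tilde p$ and $\Omega n_1\tilde q$. The squared Hellinger distance between $\mathsf M_0$ and $\mathsf M_1$ is $o(1/k)$.

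*Proof.* Put $\alpha_s=N/n_s$, so that $\alpha_0+\alpha_1=1$ and $n_0\alpha_0^2+n_1\alpha_1^2=N$. For complex $z$, let

$$p(z)=\frac{(w+\alpha_0\delta z/2)^2}k,\qquad q(z)=\frac{(w-\alpha_1\delta z/2)^2}k.$$

Draw $\tilde\xi\sim\mu_h$ and, independently, $x$ with density proportional to $(1+|x|)^{-4}$. With probability $1-L^{-3}$, take $(\tilde p,\tilde q)=(p(\tilde\xi),q(\tilde\xi))$. Otherwise take $(|p(x-iL)|,|q(x-iL)|)$.

In the first case, $(k/\delta)(\tilde p-\tilde q)=w\tilde\xi+O(\delta\tilde\xi^2)$. In the second, $k\tilde p$ and $k\tilde q$ differ from $w^2$ by $O(\delta L^2)$ in expectation. Together with the moment assumption, this proves (10).

Write $\mathrm{Poi}(j;\lambda)=e^{-\lambda}\lambda^j/j!$, and for fixed $j,j'$ put

$$G(z)=\mathrm{Poi}(j;\Omega n_0p(z))\,\mathrm{Poi}(j';\Omega n_1q(z)).$$

The identity $|z^2|-\operatorname{Re}z^2=2(\operatorname{Im}z)^2$ and the relation $N\delta^2/k=1/L$ give

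$$|G(x-iL)|=e^{\Omega L/2}\,\mathrm{Poi}(j;\Omega n_0|p(x-iL)|)\,\mathrm{Poi}(j';\Omega n_1|q(x-iL)|).\tag{11}$$

Let $\varphi=\hat\mu_1-\hat\mu_0$. The function $G$ is a polynomial times a Gaussian and is real on $\mathbb R$. Fourier inversion and a shift of contour give

$$\int G\,d(\mu_1-\mu_0)=2\operatorname{Re}\int G(x-iL)\kappa(x)\,dx,\qquad \kappa(x)=\frac1{2\pi}\int_\Omega^\infty e^{-\omega(L+ix)}\varphi(\omega)\,d\omega.$$

All derivatives of $\varphi$ are bounded and vanish at $\Omega$. Four integrations by parts yield $|\kappa(x)|\le Ce^{-\Omega L}(1+|x|)^{-4}$.

Let $\mathsf H$ be the law of the counts in the second case above. By (11), $|\mathsf M_1-\mathsf M_0|\le Ck^{-\Omega/2}\mathsf H$ pointwise. Also $\mathsf M_h\ge L^{-3}\mathsf H$. Therefore

$$\sum_{j,j'}\big(\sqrt{\mathsf M_1}-\sqrt{\mathsf M_0}\big)^2\le\sum_{j,j'}\frac{(\mathsf M_1-\mathsf M_0)^2}{\mathsf M_1+\mathsf M_0}\le CL^3k^{-1-a}=o(1/k).\qquad∎$$

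**Applying the lemmas.** We now prove Theorem 4.1(b). Fix $a\in(0,1/4)$. We write $\eta(a)$ for positive quantities that depend only on $a$ and $\Pi$ and tend to zero with $a$.

*Step 1: choosing blocks.* Take $M\ge a^{-2}$ with $\Pi(|\xi|=M)=0$, and put $\gamma=a/M$. Choose finitely many disjoint intervals $I_j$, relatively compact in $(0,\infty)$, such that:

- their endpoints are not atoms of $\bar\Pi$, and $\rho_j:=\bar\Pi(I_j)>0$;
- $\bar w_j:=\sup I_j\le(1+\gamma)\inf I_j$;
- the integral of $w\,d\bar\Pi$ outside their union is at most $a$.

Let $\nu_j$ be the law of $\xi$ under $\Pi$ given $w\in I_j$. We have $\sum\rho_j\bar w_j\le2$. Concavity and boundedness of $B$ give $\sum\rho_j\bar w_jB(\nu_j)\ge2S(\Pi)-Ca$.

Apply Lemma 6.1 to each $\nu_j$, and discard indices with $\theta_j=0$. The resulting priors satisfy

$$\sum_j\rho_j\theta_j\bar w_j\,\mathsf W(\mu_{j,0},\nu_j^M)\le\eta(a),\qquad \sum_j\rho_j\theta_j\bar w_j\int|\xi|\,d(\mu_{j,1}-\mu_{j,0})\ge2S(\Pi)-\eta(a).\tag{12}$$

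If no index remains, then $S(\Pi)\le\eta(a)$, and validity on $(P,Q)$ itself gives the conclusion needed for this $a$.

Otherwise let $A_j=\{i:w_i\in I_j,\ |\xi_i|\le M\}$ and $A=\bigcup A_j$. Then $|A_j|/k\to\rho_j\theta_j$, and the empirical law of the gaps in $A_j$ tends to $\nu_j^M$ in $\mathsf W$.

*Step 2: redrawing the cells.* Under hypothesis $h$, draw each cell of $A_j$ independently by Lemma 6.2, with parameters $\bar w_j$ and $\mu_{j,h}$. Leave the cells outside $A$ unchanged. On $A$, set

$$p_i'=c_0\tilde p_i,\qquad q_i'=c_1\tilde q_i,\qquad c_0=\frac{P(A)}{\sum_A\tilde p_i},\qquad c_1=\frac{Q(A)}{\sum_A\tilde q_i}.$$

If a denominator vanishes, keep $(P,Q)$. All estimates in this step hold with probability tending to one, and all sums are over $A$.

By (3), $P(A)$ and $Q(A)$ have a common limit $\lambda>0$. By (10), both denominators converge in probability to a number $\tilde\lambda\in[\lambda,(1+\gamma)^2\lambda]$. In particular, $|c_0-1|\le2\gamma+o(1)$.

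Write $u_i=k(p_i-q_i)/\delta=w_i\xi_i$, and define $\tilde u_i=k(\tilde p_i-\tilde q_i)/\delta$ and $u_i'=k(p_i'-q_i')/\delta$. The empirical law of $\tilde\xi_i$ on $A_j$ tends to $\mu_{j,h}$ in $\mathsf W$. Under $h=0$, we can therefore reorder within blocks so that

$$\frac1k\sum|u_i-\tilde u_i|\le\eta(a).\tag{13}$$

Here we used (10), (12), and $|w_i-\bar w_j||\xi_i|\le a\bar w_j$.

The two priors in each block have equal means. Hence $k^{-1}|\sum(u_i-\tilde u_i)|\le\eta(a)$ under both hypotheses. Lemma 6.1 also gives $k^{-1}\sum|\tilde u_i|\le CM$ under both. Now

$$u_i'=c_0\tilde u_i+\frac k\delta(c_0-c_1)\tilde q_i,\qquad\sum u_i'=\sum u_i.$$

The terms $(c_0-c_1)\tilde q_i$ all have the same sign. It follows that

$$\frac1k\sum|u_i'-\tilde u_i|\le\frac{2|c_0-1|}k\sum|\tilde u_i|+\frac1k\Big|\sum(u_i-\tilde u_i)\Big|\le\eta(a).\tag{14}$$

Under $h=0$, equations (10), (13) and (14) give, after relabeling,

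$$\|P'-P\|_1\le\eta(a),\qquad\|(P'-Q')-(P-Q)\|_1\le\eta(a)\delta.\tag{15}$$

Under $h=1$, equations (10), (12) and (14) give

$$\Delta(P',Q')-\Delta(P,Q)=\frac\delta{2k}\sum(|u_i'|-|u_i|)\ge(S(\Pi)-\eta(a))\delta.\tag{16}$$

*Step 3: comparing the samples.* Squared Hellinger distance is subadditive over products. By Lemma 6.2, the joint laws of the Poisson counts on $A$ under the two hypotheses are therefore at total variation distance $o(1)$.

Turn the counts of each group into a uniformly shuffled list of cells. Draw a sample from the original $(P,Q)$, and replace each point in $A$ by the next entry of its group's list. Given $(P',Q')$, the result can be coupled to equal a sample from $(P',Q')$ unless a list runs out.

For group $s$, the list has length $(\Omega\tilde\lambda+o(1))n_s$ and the number of replacements is $(\lambda+o(1))n_s$, in probability. Since $\Omega\tilde\lambda>\lambda$, a list runs out with probability $o(1)$. This simulation does not depend on $h$. The laws of the actual data under the two hypotheses are thus also at distance $o(1)$.

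*Step 4: using validity.* By (16), a valid $T$ satisfies

$$T\ge\Delta(P,Q)+(S(\Pi)-\eta(a))\delta$$

with probability at least $1-\epsilon-o(1)$ under $h=1$. By Step 3, the same holds under $h=0$. By averaging, it holds for some deterministic $(P',Q')$ satisfying (15). Letting $a\to0$ sufficiently slowly gives a neighbor and proves (b). ∎

Step 3 is unchanged if the group sizes are binomial with means $n_0,n_1$. The lower bound therefore also covers certificates that are valid only unconditionally in FARE's sampling model.

## 7 Evaluating the Optimal Slack

We first evaluate $B$, and then draw consequences for certification and testing.

**Proposition 7.1.** Let $\nu$ be a probability measure.

1. If $\nu$ has all moments and is determined by them, then $B(\nu)=0$.
2. The maximum of $B(\nu)$ over all $\nu$ is $2\beta$.
3. If $\nu$ is the centered Cauchy law of scale $c$, then

$$B(\nu)=\frac{4c}\pi\int_0^\infty\frac{t\,dt}{(c+t)\big((c+t)e^t+c-t\big)}.$$

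*Proof.* (1) The measure $\nu'$ in (9) has the same characteristic function as $\nu$ near zero. It therefore has the same moments, so $\sigma=0$.

(2) Shifting the approximations in (T4) upward gives $B\le2\beta$. Subprobability measures form a vaguely compact convex set. By the minimax theorem, the maximum of $B$ over this set is $\inf_{e\in\mathcal E_0}\|e\|_\infty$, which is at least $2\beta$ by (T4). By homogeneity, a maximizer has mass one.

(3) Put $A(z)=c\cos(z/2)-z\sin(z/2)$ and

$$e(x)=\frac2\pi\int_0^\infty\frac{t^2A(x)^2}{(x^2+t^2)A(it)^2}\,dt.$$

This is nonnegative and continuous, and it is bounded because $A(x)^2\le c^2+x^2$. Moreover,

$$|x|+e(x)=\frac2\pi\int_0^\infty\frac{x^2+t^2A(x)^2/A(it)^2}{x^2+t^2}\,dt.$$

Each integrand is entire of type at most $1$ and bounded on $\mathbb R$. The integral converges as a tempered distribution, so $e\in\mathcal E$.

The function $\Theta(z)=e^{iz}(c+iz)/(c-iz)$ is bounded and analytic in the upper half-plane. We have

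$$A(x)^2=\tfrac12(c^2+x^2)(1+\operatorname{Re}\Theta(x)),\qquad A(it)=\tfrac12(c+t)e^{t/2}(1+\Theta(it)).$$

The Poisson integral formula gives $\int A(x)^2(x^2+t^2)^{-1}d\nu=c(1+\Theta(it))/(2t)$. Substituting shows that $\int e\,d\nu$ has the stated value.

For optimality, consider $H(z)=(c\cot(z/2)-z)^{-1}$. It is meromorphic, real on $\mathbb R$, maps the upper half-plane to itself, and satisfies $H(iy)\sim-1/(iy)$. Hence it is the Stieltjes transform of a probability measure $\nu'$ supported on zeros of $A$.

For $y=\operatorname{Im}z\ge1$, the Stieltjes transform of $\sigma=\nu'-\nu$ is

$$i\int_0^\infty e^{i\omega z}\hat\sigma(-\omega)\,d\omega=H(z)+\frac1{z+ic}=O(e^{-y}|z|^{-2}).$$

Fourier inversion gives $|\hat\sigma(\omega)|\le Ce^{(|\omega|-1)y}$. Letting $y\to\infty$ shows that $\hat\sigma=0$ on $[-1,1]$. Since $e=0$ on the support of $\nu'$, equation (2) gives $\int(e'-e)\,d\nu=\int e'\,d\nu'\ge0$ for every $e'\in\mathcal E$. ∎

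**Realizing profiles.** Every symmetric probability law $\nu$ occurs as a gap law. Choose a symmetric list $z_1,\dots,z_{k-2}$ whose empirical law and mean absolute value converge to those of $\nu$, with $\max|z_i|=o(1/\delta)$. For fixed $t\ge0$, set

$$(p_i,q_i)=\frac{1-t\delta}{k-2}\Big(1+\frac{\delta z_i}2,\ 1-\frac{\delta z_i}2\Big),\tag{17}$$

and give the last two cells probabilities $(t\delta,0)$ and $(0,t\delta)$. The limit profile has $w=1$ and $\xi\sim\nu$. Thus $S=B(\nu)/2$ and $\Delta/\delta\to t+\frac12\int|\xi|\,d\nu$.

**Gain over the worst case.** Symmetrizing $\nu$ cannot decrease $B$, so the largest value of $S$ is $\beta$. In contrast, $\widehat T$ has slack $o(\delta)$ whenever the laws $\Pi_w$ have exponential moments, or $\Pi=0$. It needs no knowledge of which case holds.

**Tolerant testing.** For $x>0$, define

$$\psi(x)=\frac12\sup\Big\{B(\nu):\ \nu\text{ a probability measure},\ \int|\xi|\,d\nu\le2x\Big\}.$$

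This function is nondecreasing and concave, hence continuous. It tends to $\beta$ as $x\to\infty$. To see this, apply Lemma 6.1 to a maximizer of $B$. The resulting $\mu_0$ has a first moment, and (2) gives $B(\mu_0)\ge\int|\xi|\,d(\mu_1-\mu_0)\ge2\beta-Ca$.

**Corollary 7.2.** Fix $y>x>0$, and let $k\to\infty$ and $\delta\to0$. Consider testing $\Delta\le x\delta$ against $\Delta\ge y\delta$. If $y>x+\psi(x)$, both worst-case error probabilities can tend to zero. If $y<x+\psi(x)$, they cannot both be at most $1/3$ for large $k$.

*Proof.* Suppose $\Delta\le x\delta$, and pass to a subsequence with a limit profile $\Pi$. The measure $\int w\Pi_w\,\bar\Pi(dw)$ has mass at most $1$ and first absolute moment at most $2x$. Complete it to a probability measure $\nu$ with an atom at zero. Then $S(\Pi)\le B(\nu)/2\le\psi(x)$. By validity and Theorem 4.1(a), comparing $\widehat T$ at level $1/k$ with $y\delta$ proves the first claim.

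A test with both errors at most $1/3$ gives a certificate at level $1/3$: report $y\delta$ if it accepts $\Delta\le x\delta$, and $1$ otherwise. If $y<x+\psi(x)$, continuity and (17) provide distributions with $\Delta/\delta\to x'<x$ and $x'+S(\Pi)>y$. Their neighbors eventually satisfy $\Delta\le x\delta$. By Theorem 4.1(b), the test errs on one such neighbor with probability at least $2/3-o(1)$, a contradiction. ∎

**Comparison with FARE.** Take balanced groups and $P=Q$ uniform, with $n$ validation points. For fixed $k$ and $n\to\infty$, the cell intervals in FARE's Lemma 5.2 have width asymptotic to $z\sqrt{k/n}$. Here $z$ is the upper $\epsilon_c/(2k)$ normal quantile, and $\epsilon_c$ is the error budget for that lemma. When FARE's base-rate bounds hold, its certificate is at least the smallest of these widths. Since $z\sim\sqrt{2\log k}$ as $k$ grows, this is of order $\delta\log k$. Our slack on these distributions is $o(\delta)$.

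There is also a simple bound at every sample size. The table $b_0$ gives the standard plug-in certificate, with $K_{b_0}\le1$ and, by Jensen's inequality, $c_{b_0}=0$. Its bias is at most $\frac12\sum_i\sqrt{p_i/n_0+q_i/n_1}$. Hence, with probability at least $1-\epsilon/2$,

$$\widehat T\le\Delta+\frac12\sqrt{\frac kN}+\sqrt{\frac{2\log(2/\epsilon)}N}.$$

## 8 Limitations and Future Work

Validity is exact, but optimality is asymptotic, and we give no rate for the $o(1)$ terms. We have run no experiments and make no efficiency claim for the full list in (8), although every sublist is also valid. When $S(\Pi)=0$, the theorem does not identify the exact order of the slack. The regime in which $\delta$ stays bounded away from zero is not covered. Like FARE, we require certification data independent of the encoder.

## 9 Conclusion

We determined, up to $o(\delta)$, the locally minimax slack of a fairness certificate at every distribution of a finite representation. It is given by one-sided band-limited approximation of the absolute value under the profile of that distribution. A single distribution-free certificate attains it for all profiles.
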